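\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\normop}[1]{\left\lVert#1\right\rVert_{\mathrm{op}}}
\newcommand{\normmix}[1]{\left\lVert#1\right\rVert_{\mathrm{mix}}}
\newcommand{\inprod}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\pool}{\mathcal{P}}
\newcommand{\aff}{\mathcal{A}}
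\newcommand{\mus}{\mu^*}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\cov}{\boldsymbol{\Sigma}}
\newcommand{\covp}{\boldsymbol{\Sigma}^{\perp}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\ma}{\mathbf{A}}
\newcommand{\mc}{\mathbf{C}}
\newcommand{\me}{\mathbf{E}}
\newcommand{\mf}{\mathbf{F}}
\newcommand{\mh}{\mathbf{H}}
\newcommand{\mm}{\mathbf{M}}
\newcommand{\mpr}{\mathbf{P}}
\newcommand{\mq}{\mathbf{Q}}
\newcommand{\mv}{\mathbf{V}}
\newcommand{\mw}{\mathbf{W}}
\newcommand{\my}{\mathbf{Y}}
\newcommand{\mz}{\mathbf{Z}}
\newcommand{\mdel}{\boldsymbol{\Delta}}
\newcommand{\mpi}{\boldsymbol{\Pi}}
\newcommand{\Balance}{\mathsf{Balance}}
\newcommand{\Merge}{\mathsf{Merge}}
\newcommand{\Shrink}{\mathsf{ShrinkGaps}}
\newcommand{\Decode}{\mathsf{SpectralListDecode}}

\title{List-Decodable Mean Estimation with Optimal Error\\ for Every Covariance Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

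\begin{document}
\maketitle

\begin{abstract}
In list-decodable mean estimation, an $\alpha$ fraction of $n$ points in $\R^d$ comes from an unknown distribution, an adversary chooses the rest, and the task is to output $O(1/\alpha)$ vectors, one of them near the mean. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance. Under second moment assumptions, the best known error guarantee is $O(\sqrt{\lambda_1/\alpha})$, which is optimal when the spectrum is flat. We determine the optimal error for every spectrum: it is $\Theta(\sqrt{\lambda_1+\dots+\lambda_{\lceil 1/\alpha\rceil}})$, which can be smaller by a factor of order $\alpha^{-1/2}$. Our algorithm attains it with $n=O(d/\alpha)$ points and a list of size $2/\alpha$, in time $\tO(nd+\alpha^{-2})$, without being given any bound on the covariance.

We also allow the variance to be arbitrarily large in $s$ unknown directions. The error in the other directions is then $O(\sqrt{\lambda_{s+1}+\dots+\lambda_{s+\lceil (s+1)/\alpha\rceil}})$, and we prove a matching lower bound for every $s$ and every spectrum. In particular, for an unknown covariance with $s$ spikes, the optimal Mahalanobis error is $\Theta(\sqrt{(s+1)/\alpha})$. The algorithm rests on a reweighting procedure, $\Balance$, in which weights move up as well as down, so that every point finds its own scale.
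\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}\label{sec:intro}

When most of a dataset is corrupted, no single estimate of its mean can be trusted, since the outliers may imitate the inliers at a different location. List-decodable learning \cite{BBV08,CSV17} asks instead for a short list of estimates containing an accurate one. If the inliers form an $\alpha$ fraction of the data, the natural length of this list is $O(1/\alpha)$. The problem includes learning the component means of a mixture, since any one component may be regarded as the inliers.

The most studied version assumes that the inlier distribution has covariance $\cov\preceq\sigma^2\id$ for a known $\sigma$. Charikar, Steinhardt and Valiant \cite{CSV17} gave the first polynomial-time algorithm. Diakonikolas, Kane and Stewart \cite{DKS18} showed that error $\Omega(\sigma/\sqrt\alpha)$ is unavoidable, and Cherapanamjeri, Mohanty and Yau \cite{CMY20} attained this error efficiently. Our starting point is the theorem of Diakonikolas, Kane, Kongsgaard, Li and Tian \cite{DKKLT21}. From $n=\Omega(d/\alpha)$ points, their algorithm finds $2/\alpha$ candidates with error $O(\sigma/\sqrt\alpha)$ in time $\tO(nd/\alpha+\alpha^{-6})$. The same authors later reached time $O(n^{1+\epsilon_0}d)$, for any fixed $\epsilon_0>0$, with error $O(\sigma\log(1/\alpha)/\sqrt\alpha)$ \cite{DKKLT22}.

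All of these guarantees see the covariance only through its largest eigenvalue. That number is a poor summary of a spectrum which decays, or which has a few spikes above a flat bulk. Take the one-factor model $\cov=\id+d\,vv^\top$, for an unknown unit vector $v$. The bound $\sigma/\sqrt\alpha$ is then about $\sqrt{d/\alpha}$, larger than the distance from a typical inlier to the mean, although the data has unit variance in all directions but one. This leads to the question we study.
\begin{center}
\emph{How accurately, and how quickly, can a mean be list-decoded\\ when the unknown covariance is far from spherical?}
\end{center}

\subsection{Our results}\label{ssec:results}

Write $\mus$ for the inlier mean and $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $\cov$, with $\lambda_j=0$ for $j>d$. Our first result replaces $\lambda_1/\alpha$ by the sum of the top $1/\alpha$ eigenvalues.\footnote{The algorithm is not told the scale of the inliers, so it takes a precision $\xi>0$ and incurs an additive error $O(\xi)$, which the informal statements omit. The notation $\tO$ hides polylogarithmic factors in $n$, $d$, the inverse failure probability, and $R/\xi$, where $R$ is any upper bound on the diameter of the inliers, such as the diameter of the dataset.}

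\begin{theorem}[informal, cf.\ Theorem~\ref{thm:main}]\label{thm:inf1}
Let $\alpha\in(0,\frac12]$ and $n=\Omega(d/\alpha)$. Given $\alpha$ and $n$ points, an $\alpha$ fraction of which are independent draws from a distribution with unknown mean $\mus$ and unknown covariance $\cov$, Algorithm~\ref{alg:main} runs in time $\tO(nd+\alpha^{-2})$ and outputs a list $L$ of size at most $2/\alpha$ such that, with high probability,
\[\min_{\hmu\in L}\norm{\hmu-\mus}_2=O\Big(\sqrt{\lambda_1+\dots+\lambda_{\lceil1/\alpha\rceil}}\Big).\]
\end{theorem}

This implies the main theorem of \cite{DKKLT21} (see Remark~\ref{rem:recover}) and improves both its error and its runtime. The runtime is nearly linear whenever $\alpha^{-1}\le d^2$. For $\lambda_j=j^{-1/2}$ the error falls from $\alpha^{-1/2}$ to $\alpha^{-1/4}$, and for $\cov=\id+\alpha^{-1}vv^\top$ it falls from $\alpha^{-1}$ to $\alpha^{-1/2}$. The formal statement holds for every $n$ and has a dimension-free sampling term.

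Our second result weakens the hypothesis. It allows $s$ unknown directions of unrestricted variance, and shows that their variance need not affect the estimate in any other direction.

\begin{theorem}[informal, cf.\ Theorem~\ref{thm:main} and Corollary~\ref{cor:maha}]\label{thm:inf2}
In the same setting, let $U$ be an unknown subspace of dimension at most $s$, and let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $\mpr_U^\perp\cov\mpr_U^\perp$. Given also $s$, Algorithm~\ref{alg:main} runs in time $\tO((s+1)nd+\alpha^{-2})$ and outputs a list $L$ of size $O(1/\alpha)$ such that, with probability $0.99$,
\[\min_{\hmu\in L}\norm{\mpr_U^\perp(\hmu-\mus)}_2=O\Big(\sqrt{\nu_1+\dots+\nu_{\lceil(s+1)/\alpha\rceil}}\Big).\]
If $\lambda_{s+1}=O(\lambda_d)$, then $\min_{\hmu\in L}\|\cov^{-1/2}(\hmu-\mus)\|_2=O(\sqrt{(s+1)/\alpha})$, however large $\lambda_1,\dots,\lambda_s$ are.
\end{theorem}

In the one-factor model above, this gives Mahalanobis error $O(1/\sqrt\alpha)$, the same order as if $v$ were known. Failure probability $\delta$ costs a factor $\log(1/\delta)$ in the list size when $s\ge1$, and this cost is necessary for large $s$ (Remark~\ref{rem:delta}).

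Our third result shows that these error bounds are tight for each spectrum separately.

\begin{theorem}[informal, cf.\ Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}]\label{thm:inf3}
Fix $\alpha\le\frac14$, $s\ge0$ and any sequence $\nu_1\ge\nu_2\ge\dots\ge0$, and let $d$ be at least a large multiple of $(s+1)/\alpha$. Consider the instances with $\dim U\le s$ and $\lambda_j(\mpr_U^\perp\cov\mpr_U^\perp)\le\nu_j$ for all $j$. On this class, every estimator with list size $O(1/\alpha)$ has error $\Omega(\sqrt{\nu_1+\dots+\nu_{\lceil(s+1)/\alpha\rceil}})$ outside $U$, however many samples it gets. Likewise, Mahalanobis error $\Omega(\sqrt{(s+1)/\alpha})$ is necessary on the class $\lambda_{s+1}\le2\lambda_d$.
\end{theorem}

One might have expected Mahalanobis error $\sqrt{s+1/\alpha}$, with one unit of squared error for each spike. The lower bound shows that each unknown spike costs $1/\alpha$ units.

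\subsection{Related work}\label{ssec:related}

The closest work is \cite{DKKLT21}, and we use two of its ideas. One is to learn a subspace of dimension about $1/\alpha$ and form candidates by projecting random data points onto it. The other is to score points by their length after whitening the top eigendirections. Sums of top eigenvalues, or Ky Fan norms, appear inside the algorithms of \cite{CMY20,DKKLT21} and the clustering algorithm of \cite{DKLP25}, but the guarantees of all three are stated in terms of the operator norm. The last of these handles unknown variances by list-decoding at many scales and pruning with a convex program. Multifiltering \cite{DKS18,DKK20,DKKLT22} is a different route to operator norm guarantees.

Smaller errors are known under stronger assumptions on the inliers. With certifiably bounded $t$-th moments, error $\alpha^{-O(1/t)}$ is achievable in time $(nd)^{O(t)}$ \cite{KSS18,Pure26}. For identity-covariance Gaussians, longer lists give higher accuracy \cite{CCKL25}. Ivkov and Kothari \cite{IK22} obtain affine-invariant guarantees by sum-of-squares methods, for distributions that are certifiably hypercontractive and anticoncentrated. List-decodable subspace recovery \cite{RY20,BK21} also relies on more than second moments. Steinhardt, Charikar and Valiant \cite{SCV18} give a robust low-rank approximation with error governed by the tail of the spectrum, when at least two thirds of the points are inliers.

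Reweighting points to equalize their leverage scores is the idea behind Tyler's estimator \cite{Tyl87} and radial isotropic position \cite{Bar98,For02}; see \cite{JLT25} for recent algorithms. Hardt and Moitra \cite{HM13} connected it to finding subspaces that contain many data points. Our procedure can be viewed as a coarse version of this reweighting that acts only on the top of the spectrum, which is what lets it tolerate noise. Its update rule resembles those of positive linear programming solvers \cite{LN93,AK08}.

\subsection{Technical overview}\label{ssec:overview}

Throughout, $k=\Theta((s+1)/\alpha)$, and $\rho$ denotes the target error.

\paragraph{Mean estimation as denoising.} Write each inlier as $X_i=u_i+z_i$, with $u_i\in\mus+U$ and $z_i\perp U$. It suffices to recover one of the $u_i$. The noise $z_i$ may be very long, but its projection onto any fixed subspace of dimension $O(k)$ typically has length $O(\rho)$. Suppose we find weights $w_i$ such that $\mm=\frac1n\sum_iw_iX_iX_i^\top$ has $O(k)$ eigenvalues above $1$, while most inliers have $w_i=\Omega(k/\rho^2)$. We show that projecting onto the top eigenspace of $\mm$ then moves most inliers to within $O(\rho)$ of their $u_i$.

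\paragraph{Finding the weights: $\Balance$.} A filter would start all weights at $k/\rho^2$ and decrease them, but $\rho$ is unknown. We start with tiny weights. In each round we compute the leverage score of each point within the part of the spectrum of $\mm$ above $1$. We raise its weight slightly if the score is $O(k)$, and lower it otherwise. A truncated log-determinant potential shows that the average round has $O(k)$ large eigenvalues. The $u_i$ span only $s+1$ dimensions, so they contribute only $O(k)$ to the average inlier score, however long they are. Hence an inlier is rarely pushed down before its weight is of order $k/\rho^2$, and the weights of a random round have both properties we need.

\paragraph{Avoiding PCA on the whole dataset.} The cutoff at $1$ must be smooth for the potential argument, and steep enough to ignore a bulk of $d$ smaller eigenvalues. We use a rational function of degree $O(\log d)$, so computing scores reduces to solving linear systems in $\id+\mm$. Since $\mm$ changes slowly, we can maintain a preconditioner by running PCA on only $\tO(d)$ sampled points per round.

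\paragraph{Hard instances.} For $s=0$ we build many overlapping clusters with nearly orthogonal means, and tune the overlaps so that each cluster obeys the prescribed spectrum. For larger $s$ we spread the inliers over $\Theta(s)$ copies of this construction. An estimator would like to average its errors over the copies. We use the directions of large variance to force each hypothesis to commit to $O(1)$ of them.

\section{Preliminaries}\label{sec:prelims}

Section~\ref{ssec:notation} fixes notation and Section~\ref{ssec:facts} lists the known results we use. Section~\ref{ssec:setup} reduces the statistical problem to a deterministic condition.

\subsection{Notation}\label{ssec:notation}

\textbf{General notation.} We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. Probabilities and expectations subscripted by a finite set refer to a uniformly random element. Runtimes count arithmetic operations. As usual, a thin singular value decomposition of an $a\times b$ matrix is charged $O(ab\min(a,b))$.

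\textbf{Matrices.} For symmetric $\ma$, $\lambda_j(\ma)$ is its $j$-th largest eigenvalue, and scalar functions act on $\ma$ through its eigenvalues. For $\ma\succeq0$, the Ky Fan norm $\norm{\ma}_k$ is the sum of the $k$ largest eigenvalues, or the trace if $k\ge d$. All projections are orthogonal, $\mpr_U$ projects onto $U$, and $\mpr^\perp=\id-\mpr$. With $k$ understood, let
\[\normmix{\mw}=\max\big\{\normop{\mw},\ \norm{\mw}_{\mathrm F}/\sqrt k\big\}.\]
By Ky Fan's maximum principle, $\inprod{\mw^\top\mw}{\ma}\le\normmix{\mw}^2\norm{\ma}_k$ for all $\ma\succeq0$.

\subsection{Useful facts}\label{ssec:facts}

\begin{fact}[Daleckii--Krein formula; see {\cite[Section V.3]{Bha97}}]\label{fact:dk}
Let $\ma,\mdel$ be symmetric, let $h$ be smooth near the spectrum of $\ma$, and let $f=h'$. At $\theta=0$, the first two derivatives of $\Tr h(\ma+\theta\mdel)$ are $\inprod{f(\ma)}{\mdel}$ and $\sum_{a,b}f[\lambda_a,\lambda_b]\mdel_{ab}^2$. Here $\mdel$ is written in an eigenbasis of $\ma$ with eigenvalues $\lambda_a$, $f[x,y]=\frac{f(x)-f(y)}{x-y}$, and $f[x,x]=f'(x)$.
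\end{fact}

\begin{fact}[Johnson--Lindenstrauss; see \cite{Ach03}]\label{fact:jl}
For any $m$ fixed vectors $v_j$, a normalized random sign matrix $\mpi$ with $O(\log(2m/\delta))$ rows satisfies $0.9\norm{v_j}_2\le\norm{\mpi v_j}_2\le1.1\norm{v_j}_2$ for all $j$, with probability $1-\delta$.
\end{fact}

\begin{fact}[Ridge leverage sampling; see \cite{CMM17,Tro12}]\label{fact:ridge}
Let $\my\in\R^{n\times d}$ have rows $y_i$, let $\mm=\my^\top\my$, and let $\tilde\ell_i\ge y_i^\top(\id+\mm)^{-1}y_i$. Form $\widetilde\my$ by keeping row $i$ independently with probability $\pi_i=\min\{1,C\tilde\ell_i\log(2d/\delta)\}$ and scaling it by $\pi_i^{-1/2}$, where $C$ is a universal constant. With probability $1-\delta$, $\widetilde\my$ has $O((1+\sum_i\tilde\ell_i)\log(2d/\delta))$ rows and
\[\tfrac12(\id+\mm)\preceq\id+\widetilde\my^\top\widetilde\my\preceq\tfrac32(\id+\mm).\]
\end{fact}

The displayed bound is the matrix Bernstein inequality applied to the vectors $(\id+\mm)^{-1/2}y_i$.

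\begin{fact}[Simultaneous power iteration \cite{MM15}, in the form of {\cite[Proposition 2]{DKKLT21}}]\label{fact:power}
Given $\my\in\R^{m\times d}$ and $r<\min(m,d)$, one can find in time $\tO(mdr)$ a matrix $\mv\in\R^{m\times r}$ with orthonormal columns such that $\normop{(\id-\mv\mv^\top)\my}^2\le\frac32\lambda_{r+1}(\my^\top\my)$ with probability $1-\delta$.
\end{fact}

\subsection{List-decodable mean estimation}\label{ssec:setup}

Let $\alpha\in(0,\frac12]$, with $\alpha n$ an integer. First, $\alpha n$ inliers are drawn independently from a distribution $\dist$ on $\R^d$ with mean $\mus$ and covariance $\cov$. An adversary inspects them, adds $(1-\alpha)n$ points and reorders the result, giving $T=\{X_i\}_{i\in[n]}$. The algorithm receives $T$, $\alpha$ and an integer $0\le s<d$.

For the analysis, fix a subspace $U$ of dimension at most $s$. It may depend on $\dist$, and it is not revealed to the algorithm. Define
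\begin{equation}\label{eq:params}
k=\Big\lceil\frac{2(s+1)}{\alpha}\Big\rceil,\qquad \covp=\mpr_U^\perp\cov\mpr_U^\perp,\qquad \rho_*^2=\big\|\covp\big\|_k+\frac{\min(k,d)\Tr\covp}{\alpha n}.
\end{equation}
We have $\frac{\min(k,d)}{d}\Tr\covp\le\|\covp\|_k\le2\|\covp\|_{\lceil(s+1)/\alpha\rceil}$. So for $n=\Omega(d/\alpha)$, the quantity $\rho_*$ is, up to a constant, the error claimed in Theorems~\ref{thm:inf1} and~\ref{thm:inf2}.

\begin{definition}[Structured set]\label{def:structured}
A nonempty set $S\subseteq[n]$, with a decomposition $X_i=u_i+z_i$ for $i\in S$, is \emph{$\rho$-structured} if the following hold.
\begin{enumerate}
\item The $u_i$ lie in an affine subspace of dimension at most $k|S|/n-1$.
\item $\E_{i\in S}\norm{\mw z_i}_2\le\rho\normmix{\mw}$ for every $\mw\in\R^{d\times d}$.
\end{enumerate}
\end{definition}

Both conditions survive translating all the $X_i$ and $u_i$ by a common vector. The first implies that the linear span of the $u_i$ has dimension at most $k|S|/n$. The second holds, for example, if $\|\E_{i\in S}z_iz_i^\top\|_k\le\rho^2$.

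\begin{assumption}\label{as:main}
There is a set $S$ with $|S|\ge0.9\alpha n$ that is $\rho$-structured under the decomposition $u_i=\mus+\mpr_U(X_i-\mus)$, $z_i=\mpr_U^\perp(X_i-\mus)$.
\end{assumption}

\begin{proposition}\label{prop:sample}
With probability at least $1-3e^{-\alpha n/400}$, Assumption~\ref{as:main} holds with $\rho=7\rho_*$ for a set $S$ of inliers, each of which also satisfies $(u_i-\mus)^\top(\mpr_U\cov\mpr_U)^\dagger(u_i-\mus)\le100s$.
\end{proposition}

We prove Proposition~\ref{prop:sample} in Appendix~\ref{app:sample}.

\section{Denoising at an unknown scale: \texorpdfstring{$\Balance$}{Balance}}\label{sec:balance}

This section constructs a short sequence of projections that denoises all structured sets at once. Section~\ref{ssec:scores} defines the scores and the potential, and Section~\ref{ssec:analysis} analyzes the algorithm. Here and in Section~\ref{sec:fast} we assume that $\norm{X_i}_2\le R_0$ for all $i\in[n]$, for a known $R_0$.

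\subsection{Reweighting preliminaries}\label{ssec:scores}

Let $p=\lceil\log_2(2d)\rceil$ and $\eta=\frac1{32p}$. Define
\[\phi(x)=\frac{1}{(1+x)^{2p-1}}\sum_{j=p}^{2p-1}\binom{2p-1}{j}x^j,\qquad g(x)=\phi(x)^2,\qquad f(x)=\frac{g(x)}x,\qquad h(x)=\int_0^xf(y)\,dy,\]
with $f(0)=0$. All four functions are smooth on $(-1,\infty)$. For $\mm\succeq0$ put
\[G(\mm)=\Tr g(\mm),\qquad\Psi(\mm)=\Tr h(\mm).\]
The function $G$ is a soft count of the eigenvalues above $1$, and $\Psi\ge0$ will be our potential.

\begin{lemma}\label{lem:scalar}
The following hold for $x>0$ and $\mm\succeq0$.
\begin{enumerate}
\item $g$ is increasing, $0\le g\le1$, and at most $4G(\mm)$ eigenvalues of $\mm$ are at least $1$.
\item $g(x)/x^{4p}$ and $f(x)/x^{4p}$ are nonincreasing, and $G(\mm)\le4p\Psi(\mm)$.
\item $f\le8$, $\Tr f(\mm)\le8G(\mm)+1$, and $\Psi(\mm)\le8\Tr\mm$.
\end{enumerate}
\end{lemma}
\begin{proof}
The value $\phi(x)$ is the probability that a majority of $2p-1$ coins of bias $\frac{x}{1+x}$ show heads. So $\phi$ is increasing, takes values in $[0,1]$, and has $\phi(1)=\frac12$. This gives the first item.

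Each summand of $\phi(x)/x^{2p}$ is nonincreasing, which gives both monotonicity claims in the second item. Hence $h(x)\ge\int_0^xg(x)(y/x)^{4p}\frac{dy}y=\frac{g(x)}{4p}$.

For $x\le\frac18$ we have $\phi(x)\le\frac12(4x)^p$, so $f(x)\le(4x)^{2p-1}\le\frac1d$. For $x\ge\frac18$ we have $f(x)\le8g(x)\le 8$. The third item follows.
\end{proof}

Next we show that $\Psi$ is smooth under relative perturbations, with an error controlled by $G$.

\begin{lemma}\label{lem:smooth}
If $\mm\succeq0$ and $-\eta\mm\preceq\mdel\preceq\eta\mm$, then
\[\Psi(\mm+\mdel)\le\Psi(\mm)+\inprod{f(\mm)}{\mdel}+\frac\eta4G(\mm).\]
\end{lemma}
\begin{proof}
For $x\ge y>0$, Lemma~\ref{lem:scalar} and Bernoulli's inequality give $f(y)\ge f(x)(1-4p(1-y/x))$. Thus $f[x,y]\le4pf(x)/x$, and so for all $x,y\ge0$,
\begin{equation}\label{eq:divdiff}
xy\,f[x,y]\le4p\,(g(x)+g(y)).
\end{equation}
Fix $\theta\in[0,1]$ and let $\ma=\mm+\theta\mdel$, so that $(1-\eta)\mm\preceq\ma\preceq(1+\eta)\mm$. We can write $\mdel=\ma^{1/2}\me\ma^{1/2}$ with $\me$ symmetric and $\normop{\me}\le\frac{\eta}{1-\eta}$. In an eigenbasis of $\ma$ we have $\mdel_{ab}^2=\lambda_a\lambda_b\me_{ab}^2$. By Fact~\ref{fact:dk} and \eqref{eq:divdiff},
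\[\frac{d^2}{d\theta^2}\Psi(\mm+\theta\mdel)\le8p\sum_ag(\lambda_a)\sum_b\me_{ab}^2\le\frac{8p\eta^2}{(1-\eta)^2}G(\ma).\]
Monotonicity of eigenvalues and Lemma~\ref{lem:scalar} give $G(\ma)\le(1+\eta)^{4p}G(\mm)\le e^{1/8}G(\mm)$. Since $8p\eta=\frac14$ and $e^{1/8}(1-\eta)^{-2}\le2$, the second derivative is at most $\frac\eta2G(\mm)$. Taylor's theorem finishes the proof.
\end{proof}

For positive weights $w\in\R^n$, define the weighted second moment matrix and the scores by
\begin{equation}\label{eq:scores}
\mm=\frac1n\sum_{i\in[n]}w_iX_iX_i^\top,\qquad\tau_i=w_iX_i^\top f(\mm)X_i.
\end{equation}
The average score is $\frac1n\sum_i\tau_i=\inprod{f(\mm)}{\mm}=G(\mm)$. The algorithm needs only the following coarse information about the scores and about $\mm$.

\begin{definition}[Valid labels]
A labeling of $[n]$ by ``high'' and ``low'' is \emph{valid} for $w$ if every high point has $\tau_i\ge100k$ and every low point has $\tau_i\le400k$.
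\end{definition}

\begin{definition}[Valid projection]
A projection $\mpr$ is \emph{valid} for $w$ if its rank is at most $4G(\mm)$ and $\normop{\mpr^\perp\mm\mpr^\perp}\le24$.
\end{definition}

Both can be obtained from an eigendecomposition of $\mm$: compute the scores exactly, and project onto the eigenvectors with eigenvalue at least $1$. Section~\ref{sec:fast} gives a faster method.

\subsection{Analysis of \texorpdfstring{$\Balance$}{Balance}}\label{ssec:analysis}

\begin{algorithm}[ht]
\caption{$\Balance(T,k,R_0,\xi)$}\label{alg:balance}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T=\{X_i\}_{i\in[n]}$ with all $\norm{X_i}_2\le R_0$, integer $k\ge1$, precision $\xi>0$
\STATE $N\gets\lceil\frac{200}{\eta}\log(3+kR_0^2/\xi^2)\rceil$, and $w_i^{(1)}\gets R_0^{-2}$ for all $i$
\FOR{$t=1,\dots,N$}
\STATE Compute valid labels and a valid projection $\mpr_t$ for $w^{(t)}$
\STATE $w_i^{(t+1)}\gets(1+\eta)w_i^{(t)}$ if $i$ is low, and $w_i^{(t+1)}\gets w_i^{(t)}/(1+\eta)$ if $i$ is high
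\ENDFOR
\RETURN $\mpr_1,\dots,\mpr_N$
\end{algorithmic}
\end{algorithm}

Let $\mm_t$ be the matrix \eqref{eq:scores} for the weights $w^{(t)}$, and write $G_t=G(\mm_t)$ and $\Psi_t=\Psi(\mm_t)$. We first bound the number of large eigenvalues.

\begin{lemma}\label{lem:rank}
If the labels in all rounds before $t$ are valid, then $G_t\le101Nk$. If the labels in all rounds are valid, then $\E_{t\in[N]}G_t\le1700k$.
\end{lemma}
\begin{proof}
Consider a round $t$ with valid labels, and let $\mdel=\mm_{t+1}-\mm_t$. Then $-\eta\mm_t\preceq\mdel\preceq\eta\mm_t$, and
\[\inprod{f(\mm_t)}{\mdel}=\Big(\eta+\frac{\eta}{1+\eta}\Big)\frac1n\sum_{i\text{ low}}\tau_i-\frac{\eta}{1+\eta}G_t\le800\eta k-\frac{3\eta}4G_t.\]
Lemma~\ref{lem:smooth} therefore gives
\begin{equation}\label{eq:potential}
\Psi_{t+1}\le\Psi_t+800\eta k-\frac\eta2G_t.
\end{equation}
Initially $\Tr\mm_1\le1$, so $\Psi_1\le8$. Dropping the last term of \eqref{eq:potential} and using $N\ge32p$,
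\[G_t\le4p\Psi_t\le4p(8+800\eta Nk)=32p+100Nk\le101Nk.\]
Summing \eqref{eq:potential} over all rounds and using $\Psi_{N+1}\ge0$ gives $\E_tG_t\le1600k+\frac{16}{\eta N}\le1700k$.
\end{proof}

The next lemma says that few points of a structured set combine a small weight with a high score. The lengths of the $u_i$ play no role in it.

\begin{lemma}\label{lem:fewhigh}
Let $S$ be $\rho$-structured. For any positive weights $w$ and any $\omega>0$,
\[\Pr_{i\in S}\big[w_i\le\omega\text{ and }\tau_i\ge100k\big]\le\frac1{50}+\rho\sqrt{\frac{\omega}{50k}}\sqrt{9+\frac{8G(\mm)}k}.\]
\end{lemma}
\begin{proof}
Let $\mf=f(\mm)$, let $V$ be the span of $\{u_i\}_{i\in S}$, and let $\mq$ project onto $\mf^{1/2}V$. For $i\in S$ we have $\mq^\perp\mf^{1/2}u_i=0$, so
\[\tau_i=w_i\big\|\mq\mf^{1/2}X_i\big\|_2^2+w_i\big\|\mq^\perp\mf^{1/2}z_i\big\|_2^2.\]
If $\tau_i\ge100k$, one of the two terms is at least $50k$. Summing the first term over all of $[n]$ gives
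\[n\Tr\big(\mq\mf^{1/2}\mm\mf^{1/2}\big)=n\Tr(\mq\,g(\mm))\le n\dim V\le k|S|.\]
So the first term reaches $50k$ on at most a $\frac1{50}$ fraction of $S$.

If the second term reaches $50k$ and $w_i\le\omega$, then $\|\mf^{1/2}z_i\|_2\ge\sqrt{50k/\omega}$. Lemma~\ref{lem:scalar} gives $\|\mf^{1/2}\|_{\mathrm{mix}}^2\le9+8G(\mm)/k$. The claim now follows from Definition~\ref{def:structured} and Markov's inequality.
\end{proof}

Consequently the weights of a structured set climb to the right scale, and spend most rounds there or above.

\begin{lemma}\label{lem:heavy}
Suppose all labels are valid. Let $S$ be $\rho$-structured with $\rho\ge\xi$, and let $w^*=k/(1200\rho)^2$. Then $\Pr_{t\in[N],\,i\in S}[w_i^{(t)}\le w^*]\le0.1$.
\end{lemma}
\begin{proof}
Let $b_i$ be the number of rounds in which $i$ is high and $w_i^{(t)}\le2w^*$. Apply Lemma~\ref{lem:fewhigh} with $\omega=2w^*$ in each round. By Jensen's inequality and Lemma~\ref{lem:rank},
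\[\E_{i\in S}\frac{b_i}N\le\frac1{50}+\frac{\sqrt{9+8\cdot1700}}{6000}\le0.04.\]
Fix $i$. Its weight has the form $R_0^{-2}(1+\eta)^j$, where the integer $j$ starts at $0$ and changes by $\pm1$ in each round. Call the edge $\{j,j+1\}$ \emph{light} if $R_0^{-2}(1+\eta)^j\le w^*$. A round with $w_i^{(t)}\le w^*$ either moves down, which happens at most $b_i$ times, or crosses a light edge upward.

Light edges are crossed downward at most $b_i$ times in total, because such a move starts from a weight at most $2w^*$. An edge with $j<0$ has no more upward than downward crossings, and an edge with $j\ge0$ has at most one more. Since $w^*\le k/\xi^2$, the number of light edges with $j\ge0$ is at most $1+\frac2\eta\log(3+kR_0^2/\xi^2)\le N/50$. Thus $w_i^{(t)}\le w^*$ in at most $2b_i+N/50$ rounds. Averaging over $i\in S$ proves the lemma.
\end{proof}

We can now prove the guarantee of Algorithm~\ref{alg:balance}.

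\begin{theorem}\label{thm:denoise}
Suppose all labels and projections in Algorithm~\ref{alg:balance} are valid. There is a universal constant $C_0$ such that, for every $\rho\ge\xi$ and every $\rho$-structured set $S$,
\[\Pr_{t\in[N],\,i\in S}\big[\norm{\mpr_tX_i-u_i}_2\le C_0\rho\big]\ge0.8.\]
\end{theorem}
\begin{proof}
Let $V$ be the span of $\{u_i\}_{i\in S}$, and let $\mq_t$ project onto $\mpr_t^\perp V$. Then $\mq_t\mpr_t=0$, and $\mpr_t^\perp u_i=\mq_t\mpr_t^\perp u_i=\mq_tu_i$. Hence
\begin{equation}\label{eq:split}
\mpr_tX_i-u_i=\mpr_tz_i-\mq_tu_i=(\mpr_t+\mq_t)z_i-\mq_tX_i.
\end{equation}
The matrix $\mpr_t+\mq_t$ is a projection of rank at most $4G_t+k$. By Definition~\ref{def:structured}, Jensen's inequality and Lemma~\ref{lem:rank},
\[\E_{t,i}\norm{(\mpr_t+\mq_t)z_i}_2\le\rho\,\E_t\sqrt{1+4G_t/k}\le83\rho.\]
So the first term on the right of \eqref{eq:split} has norm above $1660\rho$ with probability at most $0.05$.

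For the second term, let $w^*$ be as in Lemma~\ref{lem:heavy}. The range of $\mq_t$ lies in that of $\mpr_t^\perp$, and $\mpr_t$ is valid. So in every round,
\[\E_{i\in S}\Big[\mathbf 1\{w_i^{(t)}>w^*\}\norm{\mq_tX_i}_2^2\Big]\le\frac{n\Tr(\mq_t\mm_t\mq_t)}{|S|w^*}\le\frac{24n\dim V}{|S|w^*}\le\frac{24k}{w^*}=24(1200\rho)^2.\]
The event that $w_i^{(t)}>w^*$ and $\norm{\mq_tX_i}_2^2>480(1200\rho)^2$ therefore has probability at most $0.05$. Lemma~\ref{lem:heavy} and a union bound prove the theorem with $C_0=28000$.
\end{proof}

\section{Fast reweighting via a low-rank proxy}\label{sec:fast}

We now implement Line 4 of Algorithm~\ref{alg:balance} without forming $\mm_t$. Let $\bar k=404Nk=\tO(k)$. By Lemmas~\ref{lem:scalar} and~\ref{lem:rank}, if all earlier labels were valid, then at most $\bar k$ eigenvalues of $\mm_t$ are at least $1$. Within a round we drop the index $t$ and write $\mm=\my^\top\my$, where $\my$ has rows $y_i=\sqrt{w_i/n}\,X_i$.

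\begin{definition}[Proxy]
A matrix is \emph{compact} if it equals $\id$ plus a positive semidefinite matrix of rank at most $\min(\bar k,n,d)$, stored through its nonzero eigenpairs. A compact matrix $\mh$ is a \emph{proxy} for $\mm$ if $\frac23\mh\preceq\id+\mm\preceq8\mh$.
\end{definition}

Any real power of a compact matrix can be applied to a vector in time $O(d\min(n,d))$. Section~\ref{ssec:proxy} shows how to maintain a proxy, and Section~\ref{ssec:labels} shows how to use it.

\subsection{Maintaining the proxy}\label{ssec:proxy}

\begin{lemma}\label{lem:proxy}
Suppose at most $\bar k$ eigenvalues of $\mm$ are at least $1$, and we are given a compact $\mh_0$ with $\frac12\mh_0\preceq\id+\mm\preceq10\mh_0$. Then with probability $1-\delta$ we can compute a proxy for $\mm$ in time $\tO(nd+kd\min(n,d))$.
\end{lemma}
\begin{proof}
\emph{Correctness guarantee.} Let $\ell_i=y_i^\top(\id+\mm)^{-1}y_i$. These numbers sum to at most the rank of $\mm$, which is at most $\min(n,d)$. Draw $\mpi$ as in Fact~\ref{fact:jl} and set $\tilde\ell_i=3\|\mpi\mh_0^{-1/2}y_i\|_2^2$, so that $\ell_i\le\tilde\ell_i\le40\ell_i$. Fact~\ref{fact:ridge} yields a matrix $\widetilde\my$ with $m=\tO(\min(n,d))$ rows. Let $\widetilde\mm=\widetilde\my^\top\widetilde\my$.

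If $\bar k\ge\min(m,d)$, put $\mc=\widetilde\my$. Otherwise apply Fact~\ref{fact:power} to $\widetilde\my$ with $r=\bar k$, and put $\mc=\mv^\top\widetilde\my$. In the second case $\lambda_{\bar k+1}(\widetilde\mm)\le\frac32\cdot2-1=2$, so in both cases
\[0\preceq\widetilde\mm-\mc^\top\mc\preceq3\id.\]
Let $\mh=\id+\mc^\top\mc$. Then $\mh\preceq\id+\widetilde\mm\preceq\frac32(\id+\mm)$ and $\id+\mm\preceq2(\id+\widetilde\mm)\preceq8\mh$, so $\mh$ is a proxy. Each of the three randomized steps is run with failure probability $\delta/3$.

\emph{Complexity guarantee.} Forming $\mpi\mh_0^{-1/2}$ and multiplying it by all the $y_i$ takes time $\tO(nd)$. The power iteration, the product $\mv^\top\widetilde\my$ and the singular value decomposition of $\mc$ each take time $\tO(md\bar k)$.
\end{proof}

\subsection{Computing labels and projections}\label{ssec:labels}

\begin{lemma}\label{lem:labels}
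In any round of Algorithm~\ref{alg:balance}, given a proxy $\mh$ for $\mm$, we can compute a valid projection and, with probability $1-\delta$, valid labels, in time $\tO(nd)$.
\end{lemma}
\begin{proof}
\emph{Correctness guarantee.} Let $\mpr$ project onto the eigenvectors of $\mh$ with eigenvalue at least $3$. If $\lambda_j(\mh)\ge3$ then $\lambda_j(\mm)\ge1$, so $\mpr$ has rank at most $4G(\mm)$. Also $\mpr^\perp\mm\mpr^\perp\preceq8\mpr^\perp\mh\mpr^\perp\preceq24\id$. Hence $\mpr$ is valid.

For the labels, let $\mz=(\id+\mm)^{-1}$ and
\[\chi(z)=\sum_{j=p}^{2p-1}\binom{2p-1}j(1-z)^{j-1}z^{2p-j}.\]
Then $\chi(\frac1{1+x})=\phi(x)/x$. So $f(\mm)=\chi(\mz)\mm\chi(\mz)$, and $\sqrt{\tau_i}=\sqrt n\,\norm{\my\chi(\mz)y_i}_2$.

Let $\me=\id-(8\mh)^{-1/2}(\id+\mm)(8\mh)^{-1/2}$, which satisfies $0\preceq\me\preceq\frac{11}{12}\id$. For an integer $N'$, set
\[\widetilde\mz=(8\mh)^{-1/2}\Big(\sum_{j=0}^{N'-1}\me^j\Big)(8\mh)^{-1/2}.\]
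The infinite series equals $\mz$. Therefore $0\preceq\widetilde\mz\preceq\mz\preceq\id$ and $\mz-\widetilde\mz\preceq(\frac{11}{12})^{N'}\mz$. Each term of $\chi(\mz)$ or $\chi(\widetilde\mz)$ is a binomial coefficient times a product of $2p-1$ contractions, so
\[\big\|\chi(\widetilde\mz)-\chi(\mz)\big\|_{\mathrm{op}}\le2p\cdot4^p\big(\tfrac{11}{12}\big)^{N'}.\]
All weights satisfy $w_iR_0^2\le e^{\eta N}$, which gives $\sqrt n\normop{\my}\norm{y_i}_2\le e^{\eta N}$. Hence for some $N'=O(p+\eta N)$, the vectors $v_i=\sqrt n\,\my\chi(\widetilde\mz)y_i$ satisfy $|\norm{v_i}_2-\sqrt{\tau_i}|\le1$.

Draw $\mpi$ as in Fact~\ref{fact:jl}, and label $i$ high exactly when $\norm{\mpi v_i}_2\ge15\sqrt k$. A high point has $\sqrt{\tau_i}\ge15\sqrt k/1.1-1\ge10\sqrt k$. A low point has $\sqrt{\tau_i}\le15\sqrt k/0.9+1\le20\sqrt k$. So the labels are valid.

\emph{Complexity guarantee.} The projection is read off from the stored eigenpairs. We form $\mpi\my$, apply the symmetric matrix $\chi(\widetilde\mz)$ to its $\tO(1)$ rows, and multiply the result by every $y_i$. One application of $\chi(\widetilde\mz)$ uses $O(pN')=\tO(1)$ products with $\mm$ and $\mh^{-1/2}$, each of cost $O(nd)$.
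\end{proof}

\begin{proposition}\label{prop:fast}
Algorithm~\ref{alg:balance} can be implemented so that, with probability $1-\delta$, all labels and projections are valid and the runtime is $\tO(nd+kd\min(n,d))$. Each $\mpr_t$ can then be applied to a vector in time $O(d\min(n,d))$.
\end{proposition}
\begin{proof}
In each round, apply Lemma~\ref{lem:proxy} and then Lemma~\ref{lem:labels}, each with failure probability $\delta/(2N)$. Suppose all earlier calls succeeded. The eigenvalue hypothesis of Lemma~\ref{lem:proxy} holds by the choice of $\bar k$. In the first round we take $\mh_0=\id$, which is allowed because $\mm_1\preceq\id$. In later rounds we take the previous proxy, which is allowed because every weight has changed by a factor of at most $1+\eta\le\frac{33}{32}$. There are $N=\tO(1)$ rounds.
\end{proof}

\section{Cleanup}\label{sec:cleanup}

Two simple steps remain. Section~\ref{ssec:merge} shortens the list when $s=0$, and Section~\ref{ssec:shrink} prevents distant outliers from affecting the runtime. Section~\ref{ssec:together} assembles the estimator.

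\subsection{Merging candidates at an unknown scale}\label{ssec:merge}

Given candidates $\hmu_1,\dots,\hmu_K$, the procedure $\Merge$ performs the greedy selection of the Vitali covering lemma. Draw $\mpi$ as in Fact~\ref{fact:jl} for all pairwise differences. For each $j$, let $r_j$ be the least radius for which $B_j=\{j':\norm{\mpi(\hmu_{j'}-\hmu_j)}_2\le r_j\}$ has at least $\alpha K/2$ elements. Scan the indices in increasing order of $r_j$, and keep $\hmu_j$ if $B_j$ is disjoint from the sets of all candidates kept so far.

\begin{lemma}\label{lem:merge}
$\Merge$ runs in time $\tO(Kd+K^2)$ and keeps at most $2/\alpha$ candidates. If at least $\alpha K/2$ of its inputs are within distance $r$ of $\mus$, then with probability $1-\delta$ it keeps one within distance $6r$ of $\mus$.
\end{lemma}
\begin{proof}
The runtime is that of sketching the candidates and sorting their pairwise distances. The size bound holds because the kept sets $B_j$ are disjoint. Let $\hmu_j$ be within $r$ of $\mus$, so that $r_j\le2.2r$. Some kept index $j'$, possibly $j$ itself, has $r_{j'}\le r_j$ and $B_{j'}\cap B_j\ne\emptyset$. Then $\norm{\hmu_{j'}-\hmu_j}_2\le4.4r/0.9\le5r$.
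\end{proof}

\subsection{Bounding the dataset radius}\label{ssec:shrink}

The procedure $\Shrink(T,R)$ treats each coordinate separately. It sorts the values $a_1\le\dots\le a_n$ of that coordinate, and replaces them by $a_1'=0$ and $a'_{j+1}=a'_j+\min(a_{j+1}-a_j,R)$. Call the resulting points $X_i'$.

\begin{lemma}\label{lem:shrink}
$\Shrink$ runs in time $O(nd\log n)$, and $\norm{X_i'}_2\le n\sqrt d\,R$ for all $i$. If $\{X_i\}_{i\in S}$ has diameter at most $R$, then $X_i-X_i'$ is the same vector for all $i\in S$.
\end{lemma}
\begin{proof}
The runtime is that of sorting, and all new coordinates lie in $[0,nR]$. In each coordinate, a gap lying between two values from $S$ has length at most $R$, so it is left unchanged.
\end{proof}

\subsection{Putting it all together}\label{ssec:together}

\begin{algorithm}[ht]
\caption{$\Decode(T,\alpha,s,R,\xi,\delta)$}\label{alg:main}
\begin{algorithmic}[1]
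\STATE \textbf{Input:} $T=\{X_i\}_{i\in[n]}$, $\alpha\in(0,\frac12]$, integer $0\le s<d$, $\delta\in(0,1)$, precision $\xi>0$, and $R\ge\xi$ (by default, $R=\xi+2\max_i\norm{X_i-X_1}_2$)
\STATE $k\gets\lceil2(s+1)/\alpha\rceil$, $K\gets\lceil32\alpha^{-1}\log(3/\delta)\rceil$
\STATE $\{X_i'\}\gets\Shrink(T,R)$
\STATE $\mpr_1,\dots,\mpr_N\gets\Balance(\{X_i'\},k,n\sqrt d\,R,\xi)$, with failure probability $\delta/3$
\STATE Draw $K$ independent uniform pairs $(t,i)\in[N]\times[n]$, and let $L$ list the vectors $\mpr_tX_i'+X_i-X_i'$
\STATE If $s=0$, replace $L$ by $\Merge(L)$, with failure probability $\delta/3$
\RETURN $L$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:main} holds for a set $S$ of diameter at most $R$. With probability $1-\delta$, Algorithm~\ref{alg:main} runs in time
\[\tO\Big(nd+\frac{s+1}{\alpha}\,d\min(n,d)+\frac1{\alpha^2}\Big),\]
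and its output contains a vector $\hmu$ such that, for some $i\in S$,
\[\norm{\mpr_U^\perp(\hmu-\mus)}_2\le\norm{\hmu-u_i}_2=O(\rho+\xi).\]
The list has size at most $2/\alpha$ if $s=0$, and $O(\alpha^{-1}\log(3/\delta))$ otherwise. In the model of Section~\ref{ssec:setup}, the error is therefore $O(\rho_*+\xi)$ with probability at least $1-\delta-3e^{-\alpha n/400}$.
\end{theorem}
\begin{proof}
\emph{Correctness guarantee.} By Lemma~\ref{lem:shrink}, there is a vector $v$ with $X_i'=X_i-v$ for all $i\in S$. So $S$ is $(\rho+\xi)$-structured in the new dataset, with decomposition $X_i'=(u_i-v)+z_i$. Condition on the event of Proposition~\ref{prop:fast}. Call a pair $(t,i)$ \emph{good} if $i\in S$ and
\[\norm{\mpr_tX_i'+v-u_i}_2\le C_0(\rho+\xi).\]
By Theorem~\ref{thm:denoise}, a uniform pair is good with probability at least $0.8\cdot0.9\alpha=0.72\alpha$. By a Chernoff bound, at least $\alpha K/2$ of the sampled pairs are good, except with probability $\exp(-0.3^2\cdot0.72\alpha K/2)\le\delta/3$.

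Since $\mpr_U^\perp u_i=\mpr_U^\perp\mus$, any good pair gives the required $\hmu$ when $s\ge1$. When $s=0$, every $u_i$ equals $\mus$, and Lemma~\ref{lem:merge} applies. The last claim of the theorem follows from Proposition~\ref{prop:sample}.

\emph{Complexity guarantee.} Lines 3, 4 and 6 are covered by Lemma~\ref{lem:shrink}, Proposition~\ref{prop:fast} and Lemma~\ref{lem:merge}. Line 5 takes time $O(Kd\min(n,d))$.
\end{proof}

For $n=\Omega(d/\alpha)$, the middle term of the runtime is $O((s+1)nd)$. This proves Theorem~\ref{thm:inf1} and the first part of Theorem~\ref{thm:inf2}.

\begin{remark}\label{rem:recover}
Suppose that $s=0$, that $n=\Omega(d/\alpha)$, and that a bound $\cov\preceq\sigma^2\id$ is known, as in \cite{DKKLT21}. Taking $\mw$ to be the projection onto $z_i$ in Definition~\ref{def:structured} gives $\norm{z_i}_2\le n\rho$. So we may use $R=O(n\sigma/\sqrt\alpha)$ and $\xi=\sigma/n$. Then $\log(R/\xi)=O(\log n)$, the runtime does not depend on the magnitudes of the data, and the error is $O(\sigma/\sqrt\alpha)$ at worst.
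\end{remark}

The second part of Theorem~\ref{thm:inf2} is the case $\sigma^2=\lambda_{s+1}(\cov)=O(\lambda_d(\cov))$ of the next statement.

\begin{corollary}\label{cor:maha}
Suppose $\lambda_{s+1}(\cov)\le\sigma^2$, $\xi\le\sigma$ and $n=\Omega(d/\alpha)$. With probability at least $1-\delta-3e^{-\alpha n/400}$, some $\hmu$ output by Algorithm~\ref{alg:main} satisfies
\[\big\|(\cov+\sigma^2\id)^{-1/2}(\hmu-\mus)\big\|_2=O\big(\sqrt{(s+1)/\alpha}\big).\]
\end{corollary}
\begin{proof}
Let $U$ be spanned by the top $s$ eigenvectors of $\cov$, so that $\rho_*=O(\sigma\sqrt k)$. Take $S$ from Proposition~\ref{prop:sample}, and take $\hmu$ and $i$ from Theorem~\ref{thm:main}. Almost surely $u_i-\mus$ lies in the range of $\mpr_U\cov\mpr_U$. The left side is therefore at most $\sigma^{-1}\norm{\hmu-u_i}_2+10\sqrt s=O(\sqrt k)$.
\end{proof}

\section{Lower bounds for every spectrum}\label{sec:lower}

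Section~\ref{ssec:reduction} derives the lower bounds from a family of indistinguishable instances, and Section~\ref{ssec:family} constructs that family. Throughout, we fix $B\ge1$, $\alpha\le\frac14$, $s\ge0$ and a nonzero sequence $\nu_1\ge\dots\ge\nu_d\ge0$. With $k$ as in \eqref{eq:params}, let
\[J=\lceil24B\rceil,\qquad q=\Big\lfloor\frac1{2\alpha}\Big\rfloor,\qquad\Lambda=\sum_{j\le k}\nu_j,\qquad c_B=\frac1{16\cdot10^4J^6},\]
and assume $d\ge Jk$. Note that $q\ge\max(2,\frac1{3\alpha})$. Call a pair $(\dist,U)$ \emph{admissible} if $\dim U\le s$ and $\lambda_j(\covp)\le\nu_j$ for all $j$.

\subsection{Reduction to a hard family}\label{ssec:reduction}

As in \cite{DKS18}, we hide many possible inlier distributions inside one observed distribution.

\begin{proposition}\label{prop:family}
There are a distribution $\pool$ on $\R^d$ and a random admissible pair $(\dist,U)$ such that $\pool\ge2\alpha\dist$ as measures, and every fixed $\hmu\in\R^d$ satisfies
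\[\Pr\Big[\norm{\mpr_U^\perp(\hmu-\mus)}_2^2<c_B\Lambda\Big]\le\frac1{Jq}.\]
\end{proposition}

\begin{theorem}\label{thm:lower}
Let $\alpha n\ge9$. For every randomized estimator that outputs at most $B/\alpha$ vectors, there are an admissible pair $(\dist,U)$ and an adversary such that, with probability at least $\frac34$, every output $\hmu$ has $\norm{\mpr_U^\perp(\hmu-\mus)}_2^2\ge c_B\Lambda$.
\end{theorem}
\begin{proof}
Draw $(\dist,U)$ as in Proposition~\ref{prop:family}, and write $\pool=2\alpha\dist+(1-2\alpha)\mathcal E$. The adversary draws $b\sim\mathrm{Bin}(n,2\alpha)$. If $b\ge\alpha n$, it adds $b-\alpha n$ samples from $\dist$ and $n-b$ samples from $\mathcal E$, and shuffles uniformly. Otherwise it acts arbitrarily. Since $\Pr[b<\alpha n]\le e^{-\alpha n/4}\le\frac18$, the input can be coupled to agree, with probability $\frac78$, with a sample from $\pool^{\otimes n}$ that is independent of $(\dist,U)$.

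On that sample the output list is independent of $(\dist,U)$. It therefore contains an accurate vector with probability at most $\frac{B}{\alpha Jq}\le\frac18$. So the estimator succeeds with probability at most $\frac14$ on average over $(\dist,U)$, and hence for some fixed pair.
\end{proof}

\begin{corollary}\label{cor:lower}
In the setting of Theorem~\ref{thm:lower}, there are an adversary and a distribution with $1\le\lambda_d(\cov)\le\lambda_{s+1}(\cov)\le2$ such that, with probability at least $\frac34$, every output has $\|\cov^{-1/2}(\hmu-\mus)\|_2^2\ge c_B(s+1)/\alpha$.
\end{corollary}
\begin{proof}
Apply Proposition~\ref{prop:family} with all $\nu_j=1$, and convolve both $\pool$ and $\dist$ with $\mathcal N(0,\id)$. This preserves $\mus$ and the relation $\pool\ge2\alpha\dist$. Now $\cov\succeq\id$ and $\covp\preceq2\id$, so $\lambda_{s+1}(\cov)\le2$. Also $\|\mpr_U^\perp v\|_2^2\le2\|\cov^{-1/2}v\|_2^2$ for all $v$. Repeat the proof of Theorem~\ref{thm:lower}, with $\Lambda=k\ge2(s+1)/\alpha$.
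\end{proof}

\begin{remark}\label{rem:delta}
For large $s$, the list size must depend on $\delta$. Let $\pool$ be uniform on the $(s+1)q$ points $\Gamma e_1,\dots,\Gamma e_{(s+1)q}$, and let $\dist$ be uniform on a random subset of $s+1$ of them. Let $\mus+U$ be the affine hull of that subset, so that $\covp=0$. For any target error, if $\Gamma$ is large enough, an accurate hypothesis must have its largest coordinate in the subset. A fixed list of size $K\le(s+1)q/4$ thus fails with probability at least $(1-\frac4{3q})^K=e^{-O(\alpha K)}$. By the coupling above with $n$ large, failure probability $\delta$ requires $K=\Omega(\alpha^{-1}\min\{s,\log(1/\delta)\})$.
\end{remark}

\subsection{Construction of the hard family}\label{ssec:family}

Let $\epsilon=10^{-4}J^{-4}$. The main construction handles the case $\nu_1<\epsilon\Lambda$, which we assume until the proof of Proposition~\ref{prop:family} at the end of this section.

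\paragraph{Parameters.} Let $m=\max(1,\lfloor s/J\rfloor)$ and $\bar q=\lceil q/2\rceil$. For $c\in[m]$ and $t\in[\bar q]$, put
\[\beta_{c,t}=\nu_{2J((c-1)\bar q+t)},\qquad\beta_{c,\bar q+1}=0,\qquad\Lambda'=\sum_{c,t}\beta_{c,t},\qquad r=\sqrt{\Lambda'/J},\qquad r'=\frac r{7J}.\]
These indices exist because $2Jm\bar q\le2Jmq\le Jk\le d$. In the other direction, $Jm\ge(s+1)/2$, so $2Jm\bar q\ge\frac{s+1}{6\alpha}\ge\frac k{18}$. Splitting the first $2Jm\bar q$ indices into blocks of length $2J$ gives
\[\frac\Lambda{18}\le\sum_{j\le2Jm\bar q}\nu_j\le2J(\nu_1+\Lambda').\]
Hence $\Lambda'\ge\Lambda/(49J)$, and
\begin{equation}\label{eq:rprime}
r'-\sqrt{\nu_1}\ge\frac{\sqrt\Lambda}{49J^2}-\frac{\sqrt\Lambda}{100J^2}\ge\sqrt{c_B\Lambda}.
\end{equation}
Finally, set $\Gamma=0$ if $s<J$, and $\Gamma=20Jmq\,r'$ otherwise.

\paragraph{The distribution $\pool$.} We use $m$ disjoint groups of coordinates, called \emph{cells}. Cell $c$ has $J+1$ \emph{tag} coordinates and $Jq$ \emph{body} coordinates. The basis vectors of its body are $e_{c,j,a}$, for $j\in[J]$ and $a\in\{0,\dots,q-1\}$. In total this uses at most $2Jmq\le d$ coordinates. A sample from $\pool$ is generated as follows.
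\begin{enumerate}
\item Draw $(c,t)\in[m]\times[\bar q]$ with probability $t(\beta_{c,t}-\beta_{c,t+1})/\Lambda'$. These probabilities sum to $1$ by summation by parts.
\item Draw $a$ uniformly from $\{0,\dots,q-1\}$ and $b_1,\dots,b_J$ uniformly from $\{0,\dots,t-1\}$, all independently. Let $x_j=(a+b_j)\bmod q$.
\item Output the vector supported on cell $c$ with tag $\Gamma\cdot(1,x_1,\dots,x_J)$ and body $r\sum_{j\in[J]}e_{c,j,x_j}$.
\end{enumerate}

\paragraph{The instances.} A \emph{key} $\theta$ assigns to each cell $c$ a pair $(j_c,a_c)\in[J]\times\{0,\dots,q-1\}$. Let $\dist_\theta$ be $\pool$ conditioned on the event $x_{j_c}=a_c$, where $c$ is the cell drawn in the first step. Given $(c,t,b_1,\dots,b_J)$, this event has probability exactly $1/q$. So conditioning does not change the law of $(c,t,b_1,\dots,b_J)$, and $\pool\ge\dist_\theta/q\ge2\alpha\dist_\theta$.

Let $\aff_\theta$ be the affine subspace of vectors, supported on the cells, that have tag $\Gamma\cdot(y_{c,0},\dots,y_{c,J})$ and body $r\,y_{c,0}\,e_{c,j_c,a_c}$ in each cell $c$, for real numbers $y_{c,j}$ satisfying
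\begin{equation}\label{eq:constraints}
\sum_{c\in[m]}y_{c,0}=1\qquad\text{and}\qquad y_{c,j_c}=a_c\,y_{c,0}\quad\text{for all }c\in[m].
\end{equation}
Let $U_\theta$ be the linear subspace parallel to $\aff_\theta$. If $s<J$, then $m=1$ and $\Gamma=0$, so $\aff_\theta$ is the single point $re_{1,j_1,a_1}$. Otherwise $\dim U_\theta\le mJ\le s$.

\begin{lemma}\label{lem:admissible}
Each pair $(\dist_\theta,U_\theta)$ is admissible, and the mean of $\dist_\theta$ is within $\sqrt{\nu_1}$ of $\aff_\theta$.
\end{lemma}
\begin{proof}
A sample from $\dist_\theta$ in cell $c$ equals a point of $\aff_\theta$ plus $z=r\sum_{j\ne j_c}e_{c,j,x_j}$. Thus $\covp\preceq\mpr_{U_\theta}^\perp\E[zz^\top]\mpr_{U_\theta}^\perp$, and the mean is within $\norm{\E z}_2\le\|\E zz^\top\|_{\mathrm{op}}^{1/2}$ of $\aff_\theta$. It suffices to show that $\lambda_i(\E zz^\top)\le\nu_i$ for all $i$.

By Cauchy--Schwarz and $Jr^2=\Lambda'$,
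\[\E zz^\top\preceq\Lambda'\,\E\sum_{j\ne j_c}e_{c,j,x_j}e_{c,j,x_j}^\top,\]
and the right side is diagonal. We have $x_j\equiv a_c+b_j-b_{j_c}\pmod q$. The possible values $b$ of $b_j-b_{j_c}$ satisfy $|b|\le\bar q-1<q/2$, so they are distinct modulo $q$. For $j\ne j_c$, the diagonal entry at $(c,j,(a_c+b)\bmod q)$ is therefore at most
\[\Lambda'\sum_{t>|b|}\frac{t(\beta_{c,t}-\beta_{c,t+1})}{\Lambda'}\cdot\frac1t=\beta_{c,|b|+1},\]
and all other entries vanish. Each of the numbers $\nu_{2J},\nu_{4J},\dots,\nu_{2Jm\bar q}$ serves as the bound for at most $2J$ entries. So the $i$-th largest entry is at most $\nu_{2J\lceil i/(2J)\rceil}\le\nu_i$ for $i\le2Jm\bar q$, and it is zero for larger $i$.
\end{proof}

Say that $\hmu$ \emph{serves} the key $\theta$ if $\hmu$ is within distance $r'$ of $\aff_\theta$.

\begin{lemma}\label{lem:serve}
Every $\hmu\in\R^d$ serves at most a $\frac1{Jq}$ fraction of the keys.
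\end{lemma}
\begin{proof}
If $s<J$, the sets $\aff_\theta$ are $Jq$ points at mutual distance $\sqrt2\,r>2r'$, so $\hmu$ serves at most one key. Now let $s\ge J$, and suppose that $\hmu$ serves some key. Write its tag in cell $c$ as $\Gamma\cdot(\hat y_{c,0},\dots,\hat y_{c,J})$. Whenever $\hmu$ serves $\theta$, the nearest point of $\aff_\theta$ has parameters $y$ with
\[|\hat y_{c,j}-y_{c,j}|\le\zeta:=\frac{r'}\Gamma=\frac1{20Jmq}\qquad\text{for all }c,j.\]
Call cell $c$ \emph{active} if $\hat y_{c,0}\ge\frac1{4m}$. This notion depends only on $\hmu$. By the first constraint in \eqref{eq:constraints}, the sum of $\hat y_{c,0}$ over active cells is at least $1-m\zeta-\frac14\ge\frac12$.

\emph{More than $J$ active cells.} If $\hmu$ serves $\theta$, the second constraint in \eqref{eq:constraints} gives $|\hat y_{c,j_c}-a_c\hat y_{c,0}|\le q\zeta$ for every $c$. In an active cell, at most one value of $a_c$ satisfies this for each $j_c$, since two values would force $\hat y_{c,0}\le2q\zeta<\frac1{4m}$. A uniform key is independent across cells, so it is served with probability at most $q^{-(J+1)}\le\frac1{Jq}$.

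\emph{At most $J$ active cells.} Fix a cell $c$ with $\hat y_{c,0}\ge\frac1{2J}$. If $\hmu$ serves $\theta$, then $y_{c,0}\ge\frac1{3J}$. The coordinate of $\hmu$ along $e_{c,j_c,a_c}$ is then at least $\frac r{3J}-r'>r'$, while its other body coordinates in this cell are at most $r'$. So $\hmu$ determines $(j_c,a_c)$, and a uniform key is served with probability at most $\frac1{Jq}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:family}]
If $\nu_1<\epsilon\Lambda$, take $(\dist_\theta,U_\theta)$ for a uniform key $\theta$. If $\hmu$ does not serve $\theta$, then Lemma~\ref{lem:admissible} and \eqref{eq:rprime} give $\|\mpr_{U_\theta}^\perp(\hmu-\mus)\|_2\ge r'-\sqrt{\nu_1}\ge\sqrt{c_B\Lambda}$. Lemma~\ref{lem:serve} completes this case.

If $\nu_1\ge\epsilon\Lambda$, let $U=\{0\}$ and let $\pool$ be uniform on a segment of length $q\sqrt{\nu_1}$. Let $\dist$ be uniform on a uniformly placed subsegment of length $\sqrt{\nu_1}$. This pair is admissible, and $\pool\ge\dist/q$. The mean $\mus$ is uniform on a segment of length $(q-1)\sqrt{\nu_1}\ge q\sqrt{\nu_1}/2$. So it lies within $\sqrt{\nu_1}/(4J)$ of a fixed $\hmu$ with probability at most $\frac1{Jq}$. Finally, $\nu_1/(16J^2)\ge c_B\Lambda$.
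\end{proof}

\appendix
\section{Independent samples contain a structured set}\label{app:sample}

We prove Proposition~\ref{prop:sample}. The symmetrization, contraction, bounded differences and Hoeffding inequalities used here can be found in \cite{BLM13}. The passage from single directions to matrices is in the spirit of the use of Khintchine's inequality in \cite{SCV18}.

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
Let $m=\alpha n$ and index the inliers by $[m]$. The vectors $z_i$ are independent copies of a centered vector $z$ with covariance $\covp$.

\emph{A bound with constant probability.} Let
\[\Delta=\sup_{\norm v_2\le1}\Big(\frac1m\sum_{i\in[m]}|\inprod v{z_i}|-\E|\inprod vz|\Big)\ge0.\]
With independent random signs $\varepsilon_i$, symmetrization and contraction give
\[\E\Delta\le2\,\E\Big\|\frac1m\sum_{i\in[m]}\varepsilon_iz_i\Big\|_2\le2\sqrt{\Tr\covp/m}.\]
So $\Delta\le4\sqrt{\Tr\covp/m}$ with probability at least $\frac12$.

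Suppose $\normmix{\mw}\le1$, so that $\norm{\mw}_{\mathrm F}^2\le\min(k,d)$. For $\gamma\sim\mathcal N(0,\id)$ and any vector $x$, we have $\norm{\mw x}_2=\sqrt{\pi/2}\,\E_\gamma|\inprod{\mw^\top\gamma}{x}|$. On the event above, therefore,
\[\frac1m\sum_{i\in[m]}\norm{\mw z_i}_2\le\E\norm{\mw z}_2+\sqrt{\frac\pi2}\,\Delta\,\E_\gamma\big\|\mw^\top\gamma\big\|_2\le\sqrt{\big\|\covp\big\|_k}+\sqrt{\frac{8\pi\min(k,d)\Tr\covp}{m}}\le6\rho_*,\]
simultaneously for all such $\mw$.

\emph{Amplifying the probability.} Let $D$ be the least number of indices whose deletion makes $\sum_i\norm{\mw z_i}_2\le6m\rho_*\normmix{\mw}$ hold for all $\mw$. We have shown that $\Pr[D=0]\ge\frac12$. Changing one sample changes $D$ by at most $1$, because that sample can be deleted. By the bounded differences inequality, $D$ deviates from its mean by at least $x$ in a given direction with probability at most $e^{-2x^2/m}$. Hence for $x\ge\E D$,
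\[\Pr[D=0]\,\Pr[D\ge x]\le e^{-2(\E D)^2/m}\,e^{-2(x-\E D)^2/m}\le e^{-x^2/m}.\]
For $0\le x<\E D$, the factor $\Pr[D=0]$ alone is at most $e^{-x^2/m}$. In either case, taking $x=0.05m$ gives $\Pr[D\ge0.05m]\le2e^{-m/400}$.

\emph{The component in $U$.} The quantity $(u_i-\mus)^\top(\mpr_U\cov\mpr_U)^\dagger(u_i-\mus)$ has expectation at most $s$, so it exceeds $100s$ with probability at most $0.01$. By Hoeffding's inequality, this happens for at most $0.05m$ indices, except with probability $e^{-2(0.04)^2m}\le e^{-m/400}$.

Delete both groups of indices, and let $S$ be what remains. Then $|S|\ge0.9m$, so the second condition of Definition~\ref{def:structured} holds with $\rho=7\rho_*$. The first holds because the $u_i$ lie in $\mus+U$ and $k|S|/n\ge1.8(s+1)$.
\end{proof}

\end{document}
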